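# Nonregular regression in distributed data: minimax rates of aggregated and multi-round approaches

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed regression with heavy-tailed or asymmetric errors is usually judged against the root-$N$ rate. For Pareto, exponential and low-order chi-square errors, the pooled data allow the faster rate $(p/N)^{1/\alpha}$, where $1\le\alpha<2$ describes the error density at its endpoint. We determine how much of this gain survives when $M$ sites communicate for $T$ rounds. Under Gaussian design, and up to a total communication of $p^2/\log(eM)$ bits, the minimax error over all protocols has the exact order
$$\big\{(p/N)\,M^{(1-\alpha/2)^T}\big\}^{1/\alpha}.$$
Thus averaging is the best one-round method, yet it loses a power of $M$. The pooled rate requires $\log\log M/\log\{2/(2-\alpha)\}+O(1)$ rounds, even when the local samples are very large. The upper bound uses one $p$-vector per site and round, and needs neither the error law nor the covariance matrix. The lower bound allows both to be known. It follows from a recursion that limits how fast the Fisher information of an arbitrary protocol can grow from one round to the next.

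*Key words and phrases:* Asymmetric errors; debiasing; Fisher information; minimax lower bound; multi-round; nonregular model.

## 1. Introduction

Two approaches dominate estimation from data stored on many sites. The aggregated approach averages local estimators after one round of communication (Zhang et al., 2013; Lee et al., 2017; Battey et al., 2018). The communication-efficient approach exchanges gradients over several rounds (Jordan et al., 2019; Luo et al., 2022). In this literature, extra rounds compensate for small local samples. Once the local sample size $n$ is large compared with the dimension and the number of sites $M$, one round attains the pooled rate.

Ma, Gao, Wang and Lian (referred to below as Ma et al.) compare the two approaches for adaptive Huber regression with heavy-tailed or asymmetric errors that are independent of the covariates. Their results fit this picture, and their target is the root-$N$ rate. However, two of the five error laws in their simulations, Pareto and $\chi^2_3$, have infinite Fisher information. For such laws the pooled data support a much faster rate (Ibragimov and Has'minskii, 1981; Smith, 1994). Compton and Schramm (2026) study law-specific rates for pooled data in growing dimension. This raises the question of how many rounds are needed to reach the true pooled rate.

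Existing lower bounds do not answer it.

- Those of Braverman et al. (2016) and Barnes et al. (2020) count bits. They give nothing beyond the pooled rate once every site may send a $p$-vector.
- Acharya et al. (2022) separate interactive from noninteractive protocols for messages shorter than the dimension.
- The multi-round bounds of Arjevani and Shamir (2015) and Celentano et al. (2020) concern restricted classes of algorithms.

Aggregation has also been studied in cube-root problems (Shi et al., 2018; Banerjee et al., 2019), where it can improve on the pooled estimator. The opposite happens here.

We obtain the minimax rate for every number of rounds, in three parts. **(i)** A one-sided debiasing step, which is exactly unbiased, attains the rate in the abstract. **(ii)** No protocol does better, whatever its local computations, unless its total communication is nearly quadratic in $p$. This is the main result. **(iii)** For larger budgets, the lower bound still identifies the required number of rounds, up to one round and logarithmic factors in the budget. To our knowledge, these are the first matching bounds on the number of rounds in a nonregular model.

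Section 2 gives the estimator and its rate. Section 3 gives the lower bound. Section 4 treats the error laws of Ma et al., and Section 5 concludes. All proofs are in the Supplementary Material below.

## 2. Debiased estimator via aggregation and iteration

We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $a_+=\max(a,0)$. Positive constants $c,C$ may change from line to line. They depend only on $\alpha,C_f,C_x$ in Conditions (C1) and (C2) below.

### 2.1 One-sided debiasing step

Each of $M\ge2$ sites holds $n$ of the $N=Mn$ independent observations
$$y_i=\beta_0+x_i^\top\beta^*+\varepsilon_i,\qquad x_i\in\mathbb R^p. \tag{2.1}$$
We estimate the slope $\beta^*$. The errors are normalized to have left endpoint zero, since centering them only changes the unknown intercept $\beta_0$.

Fix a starting point $b$, an integer $k\ge1$, and a batch of $2\nu$ unused observations on one site. From the first half of the batch, compute $\hat\Omega=(\nu-p-1)(\sum_i x_ix_i^\top)^{-1}$. On the second half, compute the residuals $e_i=y_i-x_i^\top b$, and let $\zeta$ be the $(k+1)$th smallest. Define
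$$\mathcal D(b;k,\nu)=b-\frac1k\hat\Omega\sum_i(\zeta-e_i)_+\,x_i. \tag{2.2}$$
This is a Newton step for the loss $(\zeta-e)_+^2/2$. As in the debiasing formula of Ma et al., the Hessian is factored into the covariance matrix and the number of residuals in the quadratic zone. Here that zone shrinks toward the endpoint as the estimate improves.

### 2.2 Aggregated and multi-round estimators

For the index $\alpha$ of Condition (C1), put
$$q=1-\alpha/2,\qquad K_t=M^{q^t},\qquad r_t=(K_tp/N)^{1/\alpha},\qquad T_*=\min\{t\ge1:K_t\le2\}.$$
Let $\mathcal P$ be the projection onto the unit ball, and let $A$ be a sufficiently large integer constant. To *transmit* a vector, a site projects it onto the ball of radius $N^3$ and rounds it to Euclidean accuracy $N^{-2}$. This takes $Cp\log N$ bits. Every step below uses a new batch. If $T>T_*$, replace $T$ by $T_*$.

*Round 1.* Let $J$ be the largest integer with $2^JA^2p\le n/8$. Every site starts at $b=0$ and updates $b\leftarrow\mathcal P\mathcal D(b;Ap,2^jA^2p)$ for $j=1,\dots,J-1$. It then transmits $\mathcal D(b;Ap,2^JA^2p)$. The aggregated estimator $\hat\beta^{[1]}$ is the average of the $M$ messages, projected by $\mathcal P$.

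*Rounds $t=2,\dots,T$.* Every site receives $\hat\beta^{[t-1]}$ and transmits $\mathcal D(\hat\beta^{[t-1]};k_t,\nu_t)$, where
$$k_t=\lceil ApK_{t-1}/M\rceil,\qquad \nu_t=\lfloor2^{t-T-3}n\rfloor.$$
The projected average is $\hat\beta^{[t]}$.

Round 1 uses at most $n/2$ observations per site, and so do the later rounds together.

### 2.3 Theoretical results

**(C1)** The error is independent of $x_i$, and $E\varepsilon_i^2\le C_f$. Its density $f$ vanishes on $(-\infty,0]$ and is positive and continuously differentiable on $(0,\infty)$. For some $1\le\alpha<2$,
$$C_f^{-1}s^{\alpha-1}\le f(s)\le C_fs^{\alpha-1}\quad(0<s\le1),\qquad |f'(s)|\le C_f(1+1/s)f(s)\quad(s>0).$$

**(C2)** The covariate is $x_i\sim N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[C_x^{-1},C_x]$, and $\|\beta^*\|\le1$.

Condition (C1) holds with $\alpha=1$ for exponential errors and for shifted Pareto errors of finite variance. It also holds for gamma errors of shape $\alpha$.

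**Theorem 1.** *Under Conditions (C1) and (C2), if $M\le p$ and $n\ge Cp\log(eM)$, then for every $T\ge1$,*
$$E\|\hat\beta^{[T]}-\beta^*\|^2\le Cr_T^2.$$

**Remark 1.** The estimator does not use $f$, $\Sigma$ or $\beta_0$. It uses $\alpha$ only through $q$. If $q$ is replaced by $1/2$, the proof applies unchanged with $K_t=M^{2^{-t}}$. This single schedule reaches the rate $(p/N)^{1/\alpha}$ in $\log_2\log M+O(1)$ rounds for every $\alpha\in[1,2)$.

## 3. Lower bound via Fisher information

### 3.1 Multi-round protocols

Let $D_m$ be the data on site $m$, and regard site 1 as the central site. A *$(T,B)$-protocol* is defined as follows.

- The initial transcript $\Pi^0$ consists of $D_1$ and any random seeds. All sites see it at no cost.
- In round $t$, each site $m\ge2$ sends a bit string of prescribed length. This string is an arbitrary measurable function of $(D_m,\Pi^{t-1})$.
- Appending these strings to $\Pi^{t-1}$ gives $\Pi^t$, which all sites see.
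- Each site $m\ge2$ sends at most $B$ bits in total, and the estimator is any function of $\Pi^T$.

Broadcasts from the central site are unrestricted. The class therefore includes aggregation, $T$ iterations of the surrogate likelihood method, and the estimator of Section 2, all at finite precision. We measure the budget by
$$\Lambda=1+MB\log(eM)/p^2.$$

### 3.2 Outline of the argument

Most of the information about $\beta^*$ lies in the few observations whose errors are extremely close to the endpoint. Suppose $\beta^*$ is currently known to accuracy $\tau$. A site can then narrow these observations down only to about $n\tau^\alpha$ candidates.

A short message conveys only a few linear combinations of the candidates' covariates. To be useful, those combinations must align with the unknown vector of scores. Integration by parts under the site's posterior shows that the alignment is controlled by the Fisher information already present in the transcript. Lemma 3 makes this precise, and iterating it gives the theorem.

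### 3.3 Theoretical results

**Theorem 2.** *Fix any density $f$ satisfying (C1), and let $\Sigma=I$ and $\beta_0=0$, all three being known. Suppose $p\ge C$, $n\ge p$, $B\ge p$ and $\log M\le cp$. For every $T\ge0$ and every $(T,B)$-protocol, there is a $\beta^*$ with $\|\beta^*\|\le1$ such that, with probability at least $3/4$,*
$$\|\hat\beta-\beta^*\|\ge c\left[\frac pN\max\Big\{1,\frac{M^{q^T}}{\Lambda}\Big\}\right]^{1/\alpha}. \tag{3.1}$$
*For $T=1$, the right side may be replaced by*
$$c\,(p/N)^{1/\alpha}\min\Big\{M^{1/\alpha-1/2},\ p\big/\sqrt{B\log(eM)}\Big\}. \tag{3.2}$$

In the setting of Theorem 2, let $\mathcal R(T,B)$ be the infimum over $(T,B)$-protocols of $\sup_{\|\beta^*\|\le1}(E\|\hat\beta-\beta^*\|^2)^{1/2}$. Theorems 1 and 2 immediately give the following.

**Corollary 1.** *Suppose $p\ge C$, $n\ge Cp\log(eM)$ and $CT_*p\log N\le B\le p^2/\{M\log(eM)\}$. Then, uniformly in $T\ge1$,*
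$$\mathcal R(T,B)\asymp\Big(\frac pN\,M^{(1-\alpha/2)^T}\Big)^{1/\alpha}.$$
*The number of rounds necessary and sufficient for the pooled rate $(p/N)^{1/\alpha}$ is*
$$\frac{\log\log M}{\log\{2/(2-\alpha)\}}+O(1).$$

**Remark 2.** The two bounds on the error match without logarithmic factors. The range of $B$ is nonempty, for example, when $p$ is large, $M\le p^{0.9}$ and $\log N\le p^{0.05}$. Hence $n$ may exceed every power of $M$ and $p$, and the required number of rounds still diverges with $M$.

The next result shows that the dependence on $\Lambda$ in (3.1) cannot be improved much.

**Theorem 3.** *Under the conditions of Theorem 1, with $\Sigma=I$ and $\beta_0=0$ known, for every $T\ge0$ there is a $(T+1,B)$-protocol with*
$$MB\le Cp^2M^{q^T}\log^5N$$
*whose error is at most $C(p/N)^{1/\alpha}$ with probability at least $3/4$.*

**Remark 3.** If $\Lambda\ll M^{q^T}$, then $T$ rounds cannot reach the pooled rate. If $\Lambda$ exceeds $M^{q^T}$ by a polylogarithmic factor, then $T+1$ rounds can. In particular, by (3.2) and Theorem 3, for diverging $M\le p$ the cost of reaching the pooled rate in one round is $p^2$ bits per site, up to logarithmic factors.

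## 4. Examples

The normal, $t_3$ and log-normal errors of Ma et al. have finite variance and finite Fisher information. In model (2.1), averaging local least squares estimators then attains the pooled rate $\sqrt{p/N}$. For their other two laws, Corollary 1 gives Table 1.

Table 1: Minimax errors, up to constant factors.

| Error | $\alpha$ | One round | $T$ rounds | Pooled | Rounds needed |
|---|---|---|---|---|---|
| Pareto$(2,4)$ | $1$ | $(p/N)M^{1/2}$ | $(p/N)M^{2^{-T}}$ | $p/N$ | $\log_2\log M+O(1)$ |
| $\chi^2_3$ | $3/2$ | $(p/N)^{2/3}M^{1/6}$ | $(pM^{4^{-T}}/N)^{2/3}$ | $(p/N)^{2/3}$ | $\frac12\log_2\log M+O(1)$ |

## 5. Conclusion

For errors satisfying (C1), the advantage of iteration over aggregation is a property of the estimation problem, and it persists for large local samples. Each round raises the factor lost against the pooled rate to the power $1-\alpha/2$. No protocol within the budget of Corollary 1 reduces it faster.

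The results assume Gaussian covariates. For $s$-sparse coefficients, restricting to one support gives Theorem 2 with $s$ in place of $p$. The sparse case with messages of length $p\gg s^2$ remains open, as does the case $\alpha<1$.

## Supplementary Material

Besides Chernoff bounds and Gaussian integration by parts, we use three standard facts.

**(F1)** If $V$ is Wishart with $\nu>p+3$ degrees of freedom and scale $I_p$, then (von Rosen, 1988)
$$EV^{-1}=\frac{I}{\nu-p-1},\qquad EV^{-2}=\frac{(\nu-1)I}{(\nu-p)(\nu-p-1)(\nu-p-3)}.$$

**(F2)** For $k\le d$, all singular values of a $k\times d$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt d$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F3)** Hardy's inequality: for $D\ge3$, $a\in\mathbb R^D$ and $\varphi\in H^1(\mathbb R^D)$,
$$\int\frac{\varphi(\theta)^2}{\|\theta-a\|^2}\,d\theta\le\frac4{(D-2)^2}\int\|\nabla\varphi\|^2.$$

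### S1. Proof of Theorem 1

**Lemma 1.** *There is a constant $C_1$ such that, if $\nu\ge C_1\max(k,p)$ and $b$ is fixed, then $\mathcal D=\mathcal D(b;k,\nu)$ satisfies*
$$E\mathcal D=\beta^*,\qquad E\|\mathcal D-\beta^*\|^2\le\frac{Cp}k\big\{\|b-\beta^*\|^2+(k/\nu)^{2/\alpha}\big\}.$$

*Proof.* The step is invariant to the intercept and equivariant under linear changes of the covariates. We may therefore take $\beta_0=0$ and $\Sigma=I$. Put $\delta=\beta^*-b$, so that $e=\varepsilon+x^\top\delta$. Let $G=-k^{-1}\sum_i(\zeta-e_i)_+x_i$.

Given $\zeta$, the $k$ observations below it are independent draws conditioned on $e<\zeta$. For fixed $z$, Gaussian integration by parts gives $E\{-(z-e)_+x\}=\delta P(e<z)$. Hence $E(G\mid\zeta)=\delta$.

For $\xi\sim N(0,1)$ and every real $z$,
$$E\{(z-\xi)^2(1+\xi^2)\mid\xi<z\}\le C(1+z_+^2).$$
This is immediate for $z\ge-1$. For $z<-1$, it holds because $z-\xi$ is stochastically dominated by an exponential variable of mean $1/|z|$.

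Apply this bound given $\varepsilon$, with $\xi=x^\top\delta/\|\delta\|$ and $z=(\zeta-\varepsilon)/\|\delta\|$. Since $\varepsilon\ge0$ and $\|x\|^2-\xi^2$ is an independent $\chi^2_{p-1}$ variable,
$$E(\|G-\delta\|^2\mid\zeta)\le(Cp/k)(\|\delta\|^2+\zeta_+^2).$$
For $\delta=0$ this bound holds directly.

For $0<s\le1$ we have $P(e\le s)\ge P(\varepsilon\le s)/2\ge cs^\alpha$. Chernoff's bound gives $P(\zeta>s)\le e^{-c\nu s^\alpha}$ whenever also $\nu s^\alpha\ge Ck$. Integrating yields $E\zeta_+^21\{\zeta\le1\}\le C(k/\nu)^{2/\alpha}$.

At least half of the residuals are at least $\zeta$, so $\zeta_+^2\le2\nu^{-1}\sum_ie_i^2$. Moreover, $\zeta>1$ implies that at most $k$ of $e_2,\dots,e_\nu$ are at most 1. Thus
$$E\zeta_+^21\{\zeta>1\}\le2e^{-c\nu}Ee_1^2\le C\{\|\delta\|^2+(k/\nu)^{2/\alpha}\}.$$

Finally, $\mathcal D-\beta^*=\hat\Omega(G-\delta)+(\hat\Omega-I)\delta$, and $\hat\Omega$ is independent of $G$. By (F1), $E\hat\Omega=I$ and $E(\hat\Omega-I)^2\preceq(Cp/\nu)I$. The lemma follows. ∎

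Suppose the sites apply the step to new batches from points $b_m$ in the unit ball. Let $b^+$ be the projected average of their transmitted outputs. Given the $b_m$, these outputs are independent. Projection onto the ball of radius $N^3$ does not increase their distance to $\beta^*$. It creates a bias of at most $E\|\mathcal D\|^2/N^3\le CN^{-2}$. Therefore
$$E\|b^+-\beta^*\|^2\le\frac{C_2p}{Mk}\Big\{\max_mE\|b_m-\beta^*\|^2+(k/\nu)^{2/\alpha}\Big\}. \tag{S.1}$$
The bias, and any rounding error with $L^2$ norm $O(N^{-2})$, are absorbed because $p(k/\nu)^{2/\alpha}/(Mk)\ge N^{-2}$. A local step satisfies (S.1) with $M$ replaced by 1.

Take $A\ge\max(C_1,8C_2)$. We may assume $T\le T_*$, since $r_{T_*}\le2r_T$ for larger $T$. As $q\le1/2$, we have $2^{T_*}\le2\log_2M$. The condition on $n$ then ensures that every step has $\nu\ge A^2p$ and $k\le Ap$, so Lemma 1 applies.

By (S.1), induction and $2^{2/\alpha}\le4$, the $j$th local iterate has mean squared error at most $2^{-2j/\alpha}$. Write $a_t=E\|\hat\beta^{[t]}-\beta^*\|^2$ and $A'=(32A^2)^2$. Then
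$$a_1\le M^{-1}2^{-2J/\alpha}\le A'r_1^2.$$
For $t\ge2$, the condition $M\le p$ gives $k_t\le2ApK_{t-1}/M$. Hence $(k_t/\nu_t)^{2/\alpha}\le A'4^{T-t}r_{t-1}^2$, and
$$a_t\le\frac{a_{t-1}+A'4^{T-t}r_{t-1}^2}{8K_{t-1}}.$$
Since $r_{t-1}^2/K_{t-1}\le r_t^2$, induction gives
$$a_t\le A'4^{T-t}r_t^2. \tag{S.2}$$
Taking $t=T$ proves the theorem. ∎

### S2. Proof of Theorem 2

#### Step 1: Reduction to smooth errors

We reveal a small random set of errors, at the price of some exact linear equations on $\beta^*$. Compton and Schramm (2026) use this device in their lower bound for pooled data.

Put $d=\lfloor p/3\rfloor$ and $\chi_a(s)=s^5/(s^5+a^5)$. Condition (C1) gives a constant $C_3\ge1$ such that, for $0<a\le1$,
$$\int f(1-\chi_a)\le C_3a^\alpha,\qquad\int(1+1/s)^jf\chi_a\le Ca^{\alpha-j}\quad(j=2,4). \tag{S.3}$$
The logarithmic derivatives of $\chi_a$ and $1-\chi_a$ are at most $5/s$ in absolute value. Consider any density proportional to $f\chi_a$, possibly multiplied by one more such factor. Its score is bounded by $C(1+1/s)$. Extended by zero, it is $C^1$ on $\mathbb R$ and has an integrable derivative.

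Define $\rho$ and $\bar\tau$ by
$$N\rho^\alpha=n\bar\tau^\alpha=d/(16C_3).$$
Then $\bar\tau=M^{1/\alpha}\rho\le1/2$. Draw $\beta^*\sim N(0,\bar\tau^2I/p)$.

Declare observation $i$ *exposed* with probability $1-\chi_a(\varepsilon_i)$, where $a=\bar\tau$ on site 1 and $a=\rho$ elsewhere. The expected number of exposed observations is at most $d/8$. Except with probability $Ce^{-cp}$, at most $d$ are exposed and $\|\beta^*\|\le1$.

When at most $d$ are exposed, choose a subspace $V$ of dimension $2d$ orthogonal to their covariates, as a measurable function of those covariates. Condition on the following:

- the exposed indices, covariates and errors;
- the projections of $\beta^*$ and of all covariates onto $V^\perp$;
- the random seeds.

The exposed responses are now known. What remains is a deterministic protocol for a reduced regression problem. Its parameter is the projection $\theta\sim N(0,\bar\tau^2I_{2d}/p)$ of $\beta^*$ onto $V$. Each site has at most $n$ observations, with covariates $N(0,I_{2d})$. The error density is proportional to $f\chi_{\bar\tau}$ on site 1 and to $f\chi_\rho$ elsewhere.

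We keep the notation $x_i,y_i,\varepsilon_i,D_m$ for this problem. It suffices to bound the error in estimating $\theta$ from below.

#### Step 2: Fisher information of the transcript

For $m\ge2$, let $A_m^t$ be the set of data sets on site $m$ that are consistent with its messages in $\Pi^t$. Holding this set fixed, put $\ell_m^t(\theta)=P_\theta(D_m\in A_m^t)$. Given $D_1$, a transcript occurs exactly when $D_m\in A_m^t$ for all $m\ge2$. Hence the sites are independent given $(\theta,\Pi^t)$. The posterior density of $\theta$ is proportional to
$$\mu(\theta)\prod_{m\ge2}\ell_m^t(\theta),$$
where $\mu$ is the prior density times the likelihood of $D_1$.

The error density has an integrable derivative, so the density of $D_m$ is continuously differentiable in $\theta$ as a map into $L^1$. Thus $\ell_m^t$ is $C^1$. If $S_m$ is the score of $D_m$, then
$$h_m^t:=\nabla\log\ell_m^t(\theta)=E(S_m\mid\theta,\Pi^t).$$
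Set
$$h_1=\nabla\log\mu(\theta),\qquad H^t=h_1+\sum_{m\ge2}h_m^t,\qquad F_t=E\|H^t\|^2.$$
Conditional independence gives $E\langle h_m^t,h_{m'}^t\rangle=E\langle S_m,S_{m'}\rangle=0$ for $m\ne m'$. Also $E\langle h_1,h_m^t\rangle=E\langle h_1,S_m\rangle=0$. We obtain the familiar decomposition (cf. Barnes et al., 2020)
$$F_t=F_0+\sum_{m\ge2}E\|h_m^t\|^2. \tag{S.4}$$

Given the errors, a sum of the $S_m$ is an isotropic Gaussian vector. Its coordinate variance is the sum of the squared scores of the errors. Therefore (S.3) and Jensen's inequality give
$$d^2/\bar\tau^2\le F_0\le Cd^2/\bar\tau^2,\qquad E\|H^t\|^4\le Cd^4/\rho^4. \tag{S.5}$$
For the last bound, the sites $m\ge2$ together contribute at most $Cd^2(N^2\rho^{2\alpha-4}+N\rho^{\alpha-4})$, and $N\rho^\alpha\asymp d$.

#### Step 3: A weighted inequality

**Lemma 2.** *Let $0<2\rho\le\tau$ and $\eta(s)=s^{\alpha-1}\min\{1,(s/\rho)^5\}$. Every $\varphi\in C^1[0,\tau]$ satisfies*
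$$\int_0^\tau s^{-2}\eta\varphi^2\le C(\tau/\rho)^{2-\alpha}\mathcal E,\qquad\text{where }\ \mathcal E=\int_0^\tau\eta\,(\tau^{-2}\varphi^2+\varphi'^2).$$

*Proof.* Since $\int_\rho^\tau\eta\ge c\tau^\alpha$, the minimum of $\varphi^2$ on $[\rho,\tau]$ is at most $C\tau^{2-\alpha}\mathcal E$. By Cauchy–Schwarz, the squared oscillation of $\varphi$ there is at most $\mathcal E\int_\rho^\tau s^{1-\alpha}\le C\tau^{2-\alpha}\mathcal E$. Hence $\varphi^2\le C\tau^{2-\alpha}\mathcal E$ throughout $[\rho,\tau]$. As $\int_\rho^\tau s^{\alpha-3}\le C\rho^{\alpha-2}$, this handles the integral over $[\rho,\tau]$.

For $Y=\int_0^\rho s^{-2}\eta\varphi^2$, integration by parts gives
$$(\alpha+3)Y=\rho^{\alpha-2}\varphi(\rho)^2-2\int_0^\rho s^{-1}\eta\varphi\varphi'\le\rho^{\alpha-2}\varphi(\rho)^2+Y+\mathcal E.$$
The bound on $\varphi(\rho)^2$ finishes the proof. ∎

#### Step 4: The recursion

**Lemma 3.** *Let $2\rho\le\tau\le\bar\tau$ and $\kappa=\tau/\rho$. For every $t<T$,*
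$$F_{t+1}\le C(\kappa^\alpha+\Lambda\kappa^{2-\alpha})(F_t+d^2/\tau^2).$$

*Proof.* Split $\theta=(\theta',\theta'')$ into two blocks of dimension $d$, and use primes in the same way for other vectors. By (S.4), (S.5) and the symmetry between the blocks, it suffices to bound $\sum_mE\|(h_m^{t+1})''\|^2$.

We call a term *negligible* if it is at most $CMe^{-cd}d^2/\rho^2$. Since $\kappa\le M$, such a term is at most $Cd^2/\tau^2$ when the constant in the assumption $\log M\le cp$ is small enough.

**(a) Near and far observations.** On the sites $m\ge2$, mark observation $i$ as *near* with probability $1-\chi_\tau(\varepsilon_i)$, and otherwise as *far*. The marks are used only in the proof. They are independent of $\theta$ and of the covariates, and each is near with probability at most $2C_3\tau^\alpha\le d/(8n)$. Near errors have density $g\propto f\chi_\rho(1-\chi_\tau)$. Far errors have density proportional to $f\chi_\rho\chi_\tau$.

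Fix a site $m\ge2$. Let $k$ be its number of near observations. Let $U$ and $Z$ be the first and second $k\times d$ blocks of their design matrix. Let $\psi\in\mathbb R^k$ have the entries $\psi_i=-g'(\varepsilon_i)/g(\varepsilon_i)$, and let $Q\in\mathbb R^{2d}$ be the total score of the far observations.

Given the marks, all errors and the near covariates, $Q\sim N(0,\sigma^2I)$. Here $\sigma^2$ is the sum of the squared scores of the far errors. By (S.3),
$$E\sigma^2\le Cn\tau^{\alpha-2}\le Cd/\tau^2,\qquad\sum_mE\|Q\|^2\le C\kappa^\alpha d^2/\tau^2. \tag{S.6}$$
Differentiating $\ell_m^{t+1}$ in the marked model gives
$$(h_m^{t+1})''=E(Z^\top\psi+Q''\mid\theta,\Pi^{t+1}).$$

**(b) What the messages reveal about $Z$.** Put $v=\theta''/\|\theta''\|$. Let $\mathcal F$ be generated by $\theta$, the data of the other sites, and the following variables on site $m$: the marks, all errors, the far covariates, $U$ and $Zv$.

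All responses are $\mathcal F$-measurable. Given $\mathcal F$, the only remaining randomness is $G=Z(I-vv^\top)$. It has the standard Gaussian law $\gamma$ on the $k\times d$ matrices that annihilate $v$. Define $\hat Z=E(Z\mid\mathcal F,\Pi^{t+1})$. Jensen's inequality gives
$$E\|(h_m^{t+1})''\|^2\le2E\|\hat Z^\top\psi\|^2+2E\|Q\|^2. \tag{S.7}$$

Let $\mathcal A$ be the set of values of $G$ that put $D_m$ in $A_m^{t+1}$, with the responses and the other covariate components held fixed. Then $\hat Z=Zvv^\top+\bar G$, where $\bar G$ is the mean of $\gamma$ conditioned on $\mathcal A$. The set $A_m^{t+1}$ is determined by $D_m$ and $\Pi^t$. Consequently $\hat Z$ is measurable with respect to
$$\mathcal G=\sigma(D_m,\ \text{marks on site }m,\ \theta'',\ \Pi^t).$$
This is the key point: $\hat Z$ can be computed without $\theta'$ and without the other sites' messages in round $t+1$.

Given $\mathcal F$, the transcript is determined by the bits sent by site $m$, so it takes at most $2^B$ values. Hence $\gamma(\mathcal A)\ge2^{-B}e^{-d}$ with probability at least $1-e^{-d}$. The standard change of measure bound gives
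$$\|\bar G\|_F^2\le\log E_\gamma(e^{\langle\bar G,G\rangle}\mid\mathcal A)\le\tfrac12\|\bar G\|_F^2+\log\{1/\gamma(\mathcal A)\}.$$
Thus $\|\bar G\|_F^2\le2(B+d)$ with the same probability.

Let $O_m\in\mathcal G$ be the event on which
$$k\le d/4,\qquad UU^\top\succeq(d/16)I,\qquad\|\hat Z\|\le3\sqrt d,\qquad\|\hat Z\|_F^2\le13B.$$
Then $P(O_m^c)\le Ce^{-cd}$. The first two conditions follow from Chernoff's bound and (F2). For the third, Jensen's inequality and (F2) give $E(\|\hat Z\|-2\sqrt d)_+1\{k\le d/4\}\le Ce^{-cd}$. The fourth follows from $\|\hat Z\|_F^2=\|\hat Zv\|^2+\|\bar G\|_F^2$ and $B\ge d$.

As in (S.5), $E\|\hat Z^\top\psi\|^4\le E\|Z^\top\psi\|^4\le Cd^4/\rho^4$. By Cauchy–Schwarz, the events $O_m^c$ make a negligible total contribution to (S.7).

**(c) Integration by parts under the site's posterior.** Work on $O_m$. Given $\mathcal G$, the density of $\theta'$ is proportional to
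$$L(\theta)\prod_{i\text{ near}}g(y_i-x_i^\top\theta).$$
Here $L$ is the product of $\mu$, the functions $\ell_{m'}^t$ with $m'\ne m$, and the likelihood of the far observations on site $m$. Thus $\nabla\log L=H^t-h_m^t+Q$.

Put $W=(UU^\top)^{-1}U$, with rows $w_i^\top$, so that $\|W\|\le4/\sqrt d$. Define
$$u=-W(H^t-h_m^t+Q)'. \tag{S.8}$$
Moving $\theta'$ in the direction $-w_i$ increases the $i$th near error at unit speed and leaves the other near errors unchanged.

Condition on $\mathcal G$ and on the line through $\theta'$ in this direction. Then $\varepsilon_i$ has density proportional to $g\lambda$, where $\lambda\ge0$ is the $C^1$ restriction of $L$ to the line. Moreover, $u_i=\lambda'(\varepsilon_i)/\lambda(\varepsilon_i)$. Both $u_i$ and $\psi_i$ are square integrable, so $(g\lambda)'$ is almost surely integrable and has integral zero. Hence $\psi_i-u_i$ has conditional mean zero. For $j\ne i$, the variable $\psi_j$ is constant on the line. Therefore
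$$E\{\psi_j(\psi_i-u_i)\mid\mathcal G\}=0\qquad(j\ne i). \tag{S.9}$$

On $(0,\tau]$, the density $g$ is comparable to a multiple of $\eta$, and its squared score is at most $Cs^{-2}$. Beyond $\tau$, its squared score is at most $C\tau^{-2}$. Apply Lemma 2 with $\varphi=\sqrt{\lambda+\delta}$ and let $\delta\downarrow0$. This gives
$$E(\psi_i^2\mid\mathcal G)\le C\kappa^{2-\alpha}\{\tau^{-2}+E(u_i^2\mid\mathcal G)\}. \tag{S.10}$$

Let $\Gamma=\hat Z\hat Z^\top$ and $\omega_i=\Gamma_{ii}$. These are $\mathcal G$-measurable, and
$$\|\Gamma\|\le9d,\qquad0\le\omega_i\le9d,\qquad\sum_i\omega_i\le13B.$$
By (S.9),
$$E\{\psi^\top\Gamma(\psi-u)\mid\mathcal G\}=\sum_i\omega_iE\{\psi_i(\psi_i-u_i)\mid\mathcal G\}.$$
Use $2\psi^\top\Gamma u\le\psi^\top\Gamma\psi+u^\top\Gamma u$ and $2\psi_i(\psi_i-u_i)\le3\psi_i^2+u_i^2$, followed by (S.10). We obtain
$$E(\|\hat Z^\top\psi\|^2\mid\mathcal G)\le18E(d\|u\|^2\mid\mathcal G)+C\kappa^{2-\alpha}\Big\{\frac B{\tau^2}+E\Big(\sum_i\omega_iu_i^2\,\Big|\,\mathcal G\Big)\Big\}.$$
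Since $MB\le C\Lambda d^2$, it remains to prove
$$\sum_mE\,1_{O_m}d\|u\|^2\le C\kappa^\alpha(F_t+d^2/\tau^2), \tag{S.11}$$
$$\sum_mE\,1_{O_m}\sum_i\omega_iu_i^2\le C\Lambda(F_t+d^2/\tau^2). \tag{S.12}$$

**(d) Summing over sites.** We treat the three terms in (S.8) separately.

*The term $h_m^t$.* On $O_m$, both $d\|Wz\|^2$ and $\sum_i\omega_i(w_i^\top z)^2$ are at most $C\|z\|^2$ for every $z$. By (S.4), this term contributes at most $CF_t$ to each sum.

*The term $Q$.* The same bound and (S.6) suffice for (S.11). For (S.12), write $w_i^\top Q'=\sigma\|w_i\|\xi_i$. Given the marks, the errors and $U$, each $\xi_i$ is standard normal. With $a=4\log(eM)$, on $O_m$ we have
$$\sum_i\omega_i(w_i^\top Q')^2\le\frac{16\sigma^2}d\Big\{13Ba+9d\sum_i(\xi_i^2-a)_+\Big\}.$$
There are at most $d/4$ indices, and $E(\xi_i^2-a)_+\le C/M$. By (S.6), one site contributes at most $C\tau^{-2}\{B\log(eM)+d^2/M\}$. The total is at most $C\Lambda d^2/\tau^2$.

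*The term $H^t$.* This vector is the same for all sites, so a uniform matrix bound applies. Stack the matrices $W_m$ of those sites that satisfy the first two conditions in $O_m$, and call the result $\mathbf W$.

Condition on all marks and all Gram matrices $U_mU_m^\top$. The $W_m$ are then independent, and each has a law invariant under right multiplication by orthogonal matrices. For unit vectors $a=(a_m)$ and $z$,
$$a^\top\mathbf Wz=\sum_m\langle W_m^\top a_m,z\rangle.$$
Each vector $W_m^\top a_m$ is uniformly oriented in $\mathbb R^d$ and has length at most $4\|a_m\|/\sqrt d$. The sum is therefore sub-Gaussian with variance proxy $16/d^2$. A union bound over $1/4$-nets shows that any fixed $j$ rows of $\mathbf W$ have squared operator norm at most $C(j+d+x)/d^2$, with probability at least $1-e^{-x}$.

We apply this twice. First, the total number of near observations has mean at most $\kappa^\alpha d/8$. It is at most $\kappa^\alpha d$ except with probability $e^{-cd}$, and we apply the bound to all rows.

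Second, take $j=\lceil2MB/d\rceil$, or all rows if there are fewer. The matrix $\mathbf W$ has at most $Md$ rows. The logarithm of the number of sets of $j$ rows is thus at most
$$j\log(eMd/j)\le j\log(eM)+d\le C\Lambda d.$$
Weights in $[0,9d]$ with total at most $13MB$ give a weighted sum of squares no larger than $9d$ times the sum of the $j$ largest squares.

Hence, with probability at least $1-Ce^{-cd}$, every $z\in\mathbb R^d$ satisfies
$$\sum_m1_{O_m}d\|W_mz\|^2\le C\kappa^\alpha\|z\|^2,\qquad\sum_m1_{O_m}\sum_i\omega_i(w_i^\top z)^2\le C\Lambda\|z\|^2.$$
Take $z=(H^t)'$. On the exceptional event, both sums are at most $CM\|H^t\|^2$. Their contribution is negligible by (S.5) and Cauchy–Schwarz. This proves (S.11), (S.12) and the lemma. ∎

#### Step 5: Solving the recursion

Put $\phi_t=F_t\rho^2/d^2$. By (S.4) and (S.5),
$$M^{-2/\alpha}\le\phi_t\le C,\qquad\phi_0\le CM^{-2/\alpha}.$$
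If $\phi_t\le1/4$, the choice $\kappa=\phi_t^{-1/2}$ is admissible in Lemma 3 and gives
$$\phi_{t+1}\le C(\phi_t^q+\Lambda\phi_t^{\alpha/2}). \tag{S.13}$$
If $\phi_t>1/4$, this inequality follows from $\phi_{t+1}\le C$.

Since $\alpha/2\ge q$ and $\phi_t\le C$, we get $\phi_{t+1}\le C\Lambda\phi_t^q$. As $\sum_{j\ge0}q^j=2/\alpha$, iteration gives
$$\phi_T\le C\min\{1,(\Lambda M^{-q^T})^{2/\alpha}\}, \tag{S.14}$$
with a constant that does not depend on $T$. Applying (S.13) once, and using $M^{-1}\le M^{1-2/\alpha}$, also gives
$$\phi_1\le C\{M^{1-2/\alpha}+B\log(eM)/p^2\}. \tag{S.15}$$

Apply (F3) to the square root of the posterior density, with $a=\hat\theta(\Pi^T)$. Averaging over transcripts yields
$$E\|\hat\theta-\theta\|^{-2}\le F_T/(2d-2)^2\le\phi_T/\rho^2.$$
If $\bar\phi$ denotes the bound in (S.14) or (S.15), Markov's inequality gives
$$P\{\|\hat\theta-\theta\|\le\rho(8\bar\phi)^{-1/2}\}\le1/8.$$
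The exceptional events of Step 1 have probability at most $1/8$ when $p\ge C$. Since $\rho\asymp(p/N)^{1/\alpha}$, some $\beta^*$ in the unit ball satisfies (3.1), and likewise (3.2), with probability at least $3/4$. ∎

### S3. Proof of Theorem 3

The last round forwards the observations that can still matter, in the spirit of constraint sampling for linear programs (Clarkson, 1995). We may assume $T+1<T_*$, since otherwise Theorem 1 suffices.

Consider the $T_*$-round estimator of Section 2 with $\hat\Omega=I$, for which Lemma 1 remains valid. Call round $t$ *late* if $t>\max(T,1)$. In late rounds, let the sites first round their data entrywise to accuracy $N^{-10}$. Order statistics are 1-Lipschitz in the maximum norm, so this changes each step by at most $Cn^{3/2}pN^{-10}\le CN^{-2}$ in $L^2$. Thus (S.1) and (S.2) still hold.

If $T=0$, let $\hat\beta^{[0]}$ be the local iterate $J-1$ of site 1. Its mean squared error is at most $A'r_0^2$.

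By (S.2) and $4^{T_*}\le C\log^2N$, the following hold with probability at least $0.9$. The final error is at most $C(p/N)^{1/\alpha}$, and $\|\hat\beta^{[t]}-\beta^*\|\le Cr_T\log N$ for all $t\ge T$.

Set $\Delta=C_4r_T\log^2N$, where $C_4$ is a large constant. A batch used in a late round $t$ is independent of $\hat\beta^{[T]}$ and $\hat\beta^{[t-1]}$. If $5\Delta\le1$, Gaussian tail bounds and Chernoff bounds give three further properties, at an additional probability cost of $C/N$.

1. For every observation in a batch of a late round $t$, its residuals at $\hat\beta^{[T]}$ and at $\hat\beta^{[t-1]}$ are within $\Delta$ of its error.
2. The second half of every such batch contains at least $k_t+1$ errors below $\Delta$. This uses $\nu_t\Delta^\alpha\ge cC_4(pK_T/M)\log N$, $k_t\le2ApK_T/M$ and $p\ge M$.
3. Every site has at most $k^*=\lceil Cn\Delta^\alpha\rceil$ errors below $5\Delta$.

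In round $T+1$, each site sends the $k^*$ observations from its late batches that have the smallest residuals at $\hat\beta^{[T]}$, together with their indices. When $T=0$, it also sends its usual first-round message.

By properties 1 and 3, the forwarded observations include every late observation with error at most $3\Delta$. By properties 1 and 2, these include the $k_t+1$ observations needed for each late step. The central site can therefore carry out all late rounds by itself. If $5\Delta>1$, then $k^*\ge n$ and the sites send all these batches.

Except with probability $C/N$, all entries are at most $2N$ in absolute value, so an observation takes $Cp\log N$ bits. Finally, $k^*\le C(pK_T/M)\log^4N$. This gives the stated budget, which also covers the earlier rounds. ∎

## References

Acharya, J., Canonne, C. L., Sun, Z. and Tyagi, H. (2022). The role of interactivity in structured estimation. arXiv:2203.06870.

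Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *Advances in Neural Information Processing Systems*, **28**.

Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *The Annals of Statistics*, **47**, 720–757.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, **21**.

Battey, H., Fan, J., Liu, H., Lu, J. and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. *The Annals of Statistics*, **46**, 1352–1382.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *Proceedings of STOC*.

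Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. *Proceedings of COLT*.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, **42**, 488–499.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, **1**, 317–366.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, **114**, 668–681.

Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. *Journal of Machine Learning Research*, **18**, 115–144.

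Luo, J., Sun, Q. and Zhou, W. X. (2022). Distributed adaptive Huber regression. *Computational Statistics and Data Analysis*, **169**, 107419.

Ma, W., Gao, J., Wang, L. and Lian, H. Sparse and debiased adaptive Huber regression in distributed data: aggregated and communication-efficient approaches. *Statistica Sinica*, doi:10.5705/ss.202022.0375.

Shi, C., Lu, W. and Song, R. (2018). A massive data framework for M-estimators with cubic-rate. *Journal of the American Statistical Association*, **113**, 1698–1709.

Smith, R. L. (1994). Nonregular regression. *Biometrika*, **81**, 173–183.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics*, **15**, 97–109.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, **14**, 3321–3363.
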